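# When AI Replaces Screening: A Substitution Law across Allocation Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Programs that allocate a scarce resource by predicted risk can also verify some candidates directly. Cortes-Gomez, Dulce Rubio, Patiño and Wilder characterized the optimal way to do so, and found in simulations that the value of such screening grows with aleatoric uncertainty. This suggests that better predictors leave less work for screening. We determine in what sense that is true. At a fixed allocation budget it is false: unless allocation is already perfect, every atomless risk distribution has a more informative refinement under which screening is worth strictly more. Averaged uniformly over allocation budgets, it is always true. The average gain equals the mass of misranked pairs whose ranks differ by at most the screening budget. It interpolates between the Brier score and the AUC, and it falls whenever the predictor becomes more informative. The same inequality shows that screening never increases the average regret of an estimated ranking. Finally, we identify the exact scope of this law. Among all weightings of budgets and all informative tests, it holds at every screening budget if and only if the weighting is uniform and the test is equivalent to a binary test that errs in at most one direction.

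## 1 Introduction

A program that distributes cash transfers, treatment or demining teams has two sources of information about need. A risk model scores everyone cheaply, and a field visit settles the status of one unit. Field capacity takes time to build, while risk models change whenever new covariates become available. A planner therefore needs to know how the value of field capacity responds to a better model.

Cortes-Gomez et al. [1] provide a framework in which this can be asked precisely. A share $\alpha$ of the population is screened, a share $\beta$ receives the resource, and the optimal policy screens a band of risks around the allocation cutoff. From simulations with $\mathrm{Beta}(t,t)$ risks, they conclude that the gain from screening increases with aleatoric uncertainty. They present this as an empirical finding.

The finding does not extend to all populations. Suppose that 10% of units are vulnerable and $\alpha=\beta=10\%$. With no predictor, screening raises precision from 10% to 19%. With a predictor that narrows the search to a fifth of the population, it raises precision from 50% to 75%. Uncertainty has fallen, and screening has become almost three times as valuable.

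This leads to our question: *in what sense, if any, does better prediction make screening less valuable?* We show that a better predictor can move the value of screening from some allocation budgets to others, but always lowers its total. The starting point is that the optimal policies for all $\beta$ are thresholds of a single ranking, in which every vulnerable unit is moved ahead by $\alpha$ (Figure 1).

```
rank R          0               u              u+α               1
                |    allocate   |     screen    |     exclude    |
served if Y=0   |===============|
served if Y=1   |===============================|
```

*Figure 1. Units are ordered from highest to lowest priority. A band policy serves a unit exactly when $R-\alpha Y\le u$. The allocation budget affects only $u$.*

We make four contributions.

- **Fixed budgets.** We show that more information can raise the value of screening at every atomless risk distribution and every budget pair in the range studied in [1]. We find the largest possible value at each prevalence, and prove the monotonicity observed for $\mathrm{Beta}(t,t)$.
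- **A substitution law.** We compute the value of screening averaged over allocation budgets. More information lowers the averaged marginal value at every screening budget, for every risk distribution.
- **Estimated scores.** We prove that the averaged regret of any ranking is nonincreasing in the screening budget, and so is bounded by its AUC deficit. This addresses the question in [1] of how estimation error propagates.
- **A converse.** We characterize the budget weightings and imperfect tests for which the law holds.

## 2 Related work

Cai et al. [2] compute screening policies by linear programming. Cortes-Gomez et al. [1] derive the optimal band and its marginal value. For finite lists, Zhang et al. [3] find an optimal sequential policy, express its gain through pairs of errors near the cutoff, and quantify the cost of batching. Our formula (1) is a population counterpart of their identity. These results solve the problem for a given predictor, whereas we compare predictors. Perdomo [4] and Fischer-Abaigar et al. [5] weigh better prediction against a larger allocation budget, without verification of outcomes. That signals can be complements in one decision problem and substitutes in another is well known [6, 7]. In our setting the second signal is rationed, and the first determines who receives it.

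Our proofs also draw on work about ranking. The interpretation of the AUC as an average over selection rates is standard [8], and [9] is a recent comparison of the weights behind the AUC and the Brier score. The collaborative AUC of Kivlichan et al. [10] includes human review, but keeps the reviewed set fixed as the threshold moves. The Bayes ranking is known to minimize the total mass of misranked pairs [11]. We need this at each rank distance separately, and obtain it from two classical ideas: the monotone rearrangement inequality of Alberti and Bellettini [12], and the reversal of majorization under conjugation [13].

## 3 Setup: Screening, Rankings and Information

Each unit has covariates $X$ and a status $Y\in\{0,1\}$. Its risk $\mu=\mathbb P(Y=1\mid X)$ has distribution $F$ and mean $m\in(0,1)$. A policy, possibly randomized, chooses a screening indicator $S$ from $X$. It observes $Y$ if $S=1$ and then chooses an allocation indicator $T$. For $\alpha\in[0,1]$ and $\beta\in(0,1)$, define

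$$V_F(\alpha,\beta)=\sup\{\mathbb E[TY]:\ \mathbb ES\le\alpha,\ \mathbb ET\le\beta\}.$$

The *value of screening* and its average over allocation budgets are

$$\Delta_F(\alpha,\beta)=V_F(\alpha,\beta)-V_F(0,\beta),\qquad \bar\Delta_F(\alpha)=\int_0^1\Delta_F(\alpha,\beta)\,d\beta .$$

A prime on a random variable denotes an independent copy. Appendix A lists the notation, and Appendix B contains the proofs.

**Remark 1.** The main theorem of [1] assumes $\alpha<\beta<1-\alpha$ and full support. We drop these restrictions because we integrate over $\beta$. By Proposition 1, the two values agree wherever that theorem applies.

**Information.** Let $p_F(u)=F^{-1}(1-u)$ and $P_F(u)=\int_0^up_F$. We call $G$ *more informative* than $F$, written $G\succeq F$, if $\int\varphi\,dG\ge\int\varphi\,dF$ for all continuous convex $\varphi$. This holds exactly when $G$ can arise from $F$ by adding covariates [14]. It is also equivalent to $P_G\ge P_F$ on $[0,1]$ with equality at $1$ [15, Section 3.A].

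If $G\succeq F$ and $G\ne F$, then every strictly concave measure of aleatoric uncertainty is smaller under $G$. This includes the conditional entropy and the Brier score of the true risk,

$$U(F)=\mathbb E[\mu(1-\mu)].$$

**Rankings.** A *ranking* is a uniform variable $R$ on $[0,1]$ computed from $X$ and independent randomness. Small ranks have priority. Any score gives a ranking once ties are broken at random. Its *profile* is $p_R(u)=\mathbb P(Y=1\mid R=u)$. The *Bayes ranking* sorts by decreasing $\mu$, so that $\mu=p_F(R)$ and its profile is $p_F$. We extend every profile by $1$ on $(-\infty,0]$ and by $0$ on $[1,\infty)$.

The *band policy* of $R$ screens the ranks in $(u,u+\alpha]$ and allocates when $R-\alpha Y\le u$. Here $u$ is chosen so that exactly $\beta$ is allocated. We write $V_R$, $\Delta_R$ and $\bar\Delta_R$ for the resulting quantities.

**Proposition 1 (Value of a Band Policy).** *For every ranking,*

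$$\Delta_R(\alpha,\beta)=\max_{\beta-\alpha\le u\le\beta}\ \min\Big\{\int_u^\beta(1-p_R),\ \int_\beta^{u+\alpha}p_R\Big\},\tag{1}$$

*and the maximum is attained wherever the two integrals are equal. For the Bayes ranking, $V_R=V_F$.*

The last assertion is Theorem 1 of [1], extended to all budgets and distributions.

## 4 Prediction and the Value of Screening

We first hold the allocation budget fixed. We then average over it, and finally allow the risk score to be wrong.

### 4.1 Complementarity at a Fixed Budget

**Theorem 1 (Better Prediction Can Raise the Value of Screening).** *Let $F$ be atomless, $\alpha>0$ and $V_F(\alpha,\beta)<\min\{\beta,m\}$. The last condition holds whenever $\alpha\le\beta\le1-\alpha$. Then there are distributions $G\succeq F$, arbitrarily close to $F$ in total variation, with*

$$\Delta_G(\alpha,\beta)>\Delta_F(\alpha,\beta).$$

The added information moves nobody across the allocation cutoff, so it is worthless without screening. It concentrates the errors on each side near the cutoff, where screening finds them sooner. Thus no strictly concave measure of aleatoric uncertainty orders the value of screening at a fixed budget. The same construction identifies the predictors that make screening most valuable.

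**Theorem 2 (Largest Value of Screening).** *Over all $F$ with mean $m$,*

$$\max_F\Delta_F(\alpha,\beta)=\max_{0\le q\le1}\min\Big\{\alpha q(1-q),\ \min\{\beta,m\}-\max\{\beta q,\ m-(1-\beta)q\}\Big\}.$$

*The maximum is attained by a distribution supported on $\{0,q\}$ or on $\{q,1\}$.*

When $\alpha=\beta=m\le1/2$, the maximum is $\alpha/4$, while the uninformative score $\delta_m$ gives $\alpha m(1-m)$. The ratio is unbounded as the condition becomes rare. The simulations in [1] cannot show this effect, for the following reason.

**Proposition 2 (Symmetric Families).** *Let $F$ and $G$ have positive densities on $(0,1)$ that are symmetric about $1/2$. If $\operatorname{logit}p_G-\operatorname{logit}p_F$ is nonincreasing, then $\Delta_G(\alpha,\beta)\le\Delta_F(\alpha,\beta)$ for all $\alpha,\beta$. In particular, the value of screening under $\mathrm{Beta}(t,t)$ is nondecreasing in $t$ at every budget pair.*

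### 4.2 Substitution across Budgets

An *inversion* is a pair in which a non-vulnerable unit is ranked ahead of a vulnerable one. The density of inversions at rank distance $\ell\in[0,1]$ is

$$I_R(\ell)=\int_{\mathbb R}\big(1-p_R(u)\big)\,p_R(u+\ell)\,du .$$

We write $I_F$ when $R$ is the Bayes ranking.

**Theorem 3 (Total Value of Screening).** *For every ranking,*

$$\bar\Delta_R(\alpha)=\mathbb P\big(Y=1,\ Y'=0,\ 0<R-R'<\alpha\big)=\int_0^\alpha I_R(\ell)\,d\ell .$$

So $I_R(\alpha)$ is the averaged marginal value of screening. To compare predictors, draw a threshold uniformly from $[0,1]$, and let $W_F$ be the share of the population whose risk exceeds it. The following is our main result.

**Theorem 4 (Substitution Law).** *For every risk distribution $F$ and every $\ell\in[0,1]$:*

1. $I_F(\ell)=\mathbb E\,(W_F-W_F'-\ell)_+$.
2. *If $G\succeq F$, then $I_G(\ell)\le I_F(\ell)$.*
3. *Every ranking $R$ of a population with risk distribution $F$ satisfies $I_R(\ell)\ge I_F(\ell)$.*

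*Consequently, if $G\succeq F$ and $G\neq F$, then $\bar\Delta_F(\alpha)-\bar\Delta_G(\alpha)$ is positive and nondecreasing on $(0,1]$.*

*Proof sketch.* The complete argument is in Appendix B.

*Step 1: Decompose into level sets.* The quantity $I_R(\ell)$ averages the measure of one shifted level set of $p_R$ outside another. This measure is smallest when the sets are nested half-lines, as they are for a sorted profile.

*Step 2: More information makes $W$ less variable.* We have $\mathbb E\min\{W_F,c\}=P_F(c)$. Hence $G\succeq F$ makes $W_G$ smaller than $W_F$ in convex order.

*Step 3: Compare one copy at a time.* The function $(w-w'-\ell)_+$ is convex in each argument. ∎

Consider a planner who buys screening capacity at a constant unit cost before learning a uniformly distributed allocation budget. By part 2, the smallest optimal capacity can only fall when the predictor improves. Part 1 connects the value of that capacity to familiar metrics. Let $\mathrm{AUC}(R)=\mathbb P(R<R'\mid Y=1,Y'=0)$, and let $\mathrm{AUC}^*$ be its value for the Bayes ranking.

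**Corollary 1 (From the Brier Score to the AUC).** *For every $F$,*

$$\alpha U(F)-\frac{\alpha^2}4\le\bar\Delta_F(\alpha)\le\Big(\alpha-\frac{\alpha^2}2\Big)U(F),\qquad \bar\Delta_F(1)=m(1-m)(1-\mathrm{AUC}^*).$$

*The upper bound is attained by $\delta_m$. If $F$ has full support, the lower bound is exact up to $o(\alpha^2)$ as $\alpha\to0$.*

Aleatoric uncertainty, measured by $U$, is therefore exactly the averaged marginal value of screening at $\alpha=0$. The initial rate of diminishing returns is the same for all distributions with full support.

### 4.3 Estimated Risk Scores

Part 3 of Theorem 4 does not require the score to be calibrated or to order units correctly.

**Corollary 2 (Screening Never Increases Average Regret).** *For every ranking $R$, the averaged regret*

$$\int_0^1\big[V_F(\alpha,\beta)-V_R(\alpha,\beta)\big]\,d\beta=\int_\alpha^1\big[I_R(\ell)-I_F(\ell)\big]\,d\ell$$

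*is nonincreasing in $\alpha$. It is at most $m(1-m)\big(\mathrm{AUC}^*-\mathrm{AUC}(R)\big)$, with equality at $\alpha=0$.*

The averaging is needed here too. In Theorem 1, a ranking that ignores the added covariates has zero regret at $(0,\beta)$ and positive regret at $(\alpha,\beta)$.

## 5 The Scope of the Substitution Law

Theorem 4 weights budgets equally and assumes that screening reveals $Y$. We now vary both assumptions.

A *test* $K$ returns an outcome $Z$ with density $f_y$ given $Y=y$, conditionally independently of everything else. Each unit can be tested once. We write $V_F^K$, $\Delta_F^K$ and $\bar\Delta_F^K$ for the optimal quantities when screening reveals $Z$.

The *Youden index* of the test is $J=\int(f_1-f_0)_+$, and the test is *informative* if $J>0$. It is *one-sided* if

$$M=\frac{f_1(Z)}{f_0(Z)+f_1(Z)}$$

almost surely takes two values, at least one of which is $0$ or $1$. Such a test is equivalent to a binary test with no false positives or with no false negatives. Exact screening is a special case.

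Let $\kappa$ be a probability measure on $(0,1)$. We say that $(K,\kappa)$ *satisfies the substitution law at $\alpha$* if

$$\int\Delta_G^K(\alpha,\beta)\,\kappa(d\beta)\le\int\Delta_F^K(\alpha,\beta)\,\kappa(d\beta)\qquad\text{whenever }G\succeq F.$$

**Theorem 5 (Characterization).** *Let $K$ be informative. Then $(K,\kappa)$ satisfies the substitution law at every $\alpha\in(0,1)$ if and only if $\kappa$ is uniform and $K$ is one-sided. More precisely:*

1. *If $K$ is one-sided, then $\bar\Delta_F^K(\alpha)=J\,\bar\Delta_F(\alpha)$ for all $F$ and $\alpha$.*
2. *If $\kappa$ is not uniform, the law fails for all sufficiently small $\alpha>0$.*
3. *If $\kappa$ is uniform and $K$ is not one-sided, the law fails at each $\alpha\in(0,1)$.*

Part 3 applies even to a test that is never wrong but sometimes returns no result. With uniform weights, however, all violations are of second order in the screening budget.

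**Proposition 3 (Arbitrary Tests).** *For every test and every $F$,*

$$\alpha J\,U(F)-\frac{\alpha^2}{4}\le\bar\Delta_F^K(\alpha)\le\alpha J\,U(F).$$

*Hence more information raises $\bar\Delta^K(\alpha)$ by at most $\alpha^2/4$.*

## 6 Examples

**A rare condition.** Take $\alpha=\beta=m=10\%$, the values in the demining application of [1]. Consider a predictor that assigns risk $q$ to a share $m/q$ of units and risk $0$ to the others. It becomes more informative as $q$ grows. Formula (1) and Theorems 3 and 4 give

$$\Delta=\alpha q(1-q),\qquad\bar\Delta=q(1-q)\Big(\frac{\alpha m}{q}-\frac{\alpha^2}{2}\Big).$$

| $q$ | $U$ | Precision without screening | Precision with screening | $\Delta$ | $\bar\Delta$ |
|---|---|---|---|---|---|
| 0.10 | 0.090 | 10% | 19% | 0.00900 | 0.00855 |
| 0.25 | 0.075 | 25% | 43.75% | 0.01875 | 0.00656 |
| 0.50 | 0.050 | 50% | 75% | 0.02500 | 0.00375 |
| 0.80 | 0.020 | 80% | 96% | 0.01600 | 0.00120 |

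At this budget the value of screening rises and then falls. Its average falls throughout.

**Complementarity at most budgets.** Let $m<q\le1/2$, and compare the same predictor with $\delta_m$. By (1), its gain is $\alpha q(1-q)>\alpha m(1-m)$ for all $\beta\in[\alpha q,\ m/q-\alpha(1-q)]$. As $q\downarrow m$, the length of this interval tends to $1-\alpha$. Better prediction can therefore raise the value of screening at nearly all budgets when $\alpha$ is small. Theorem 4 forces a larger total decline at the remaining ones.

## 7 Discussion and Limitations

Whether prediction replaces screening depends on whether the allocation budget is fixed. A program with a known budget cannot infer from a better model that it needs less verification. For a rare condition, the better model may be what makes verification worthwhile. Across uniformly weighted budgets, the relationship proposed in [1] holds without distributional assumptions. Appendix C shows that it also holds exactly for finite populations with hard budgets and sequential screening.

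We assume a binary status and equal costs across units. Corollary 2 places the band so that the true allocation budget is exhausted. This requires outcome data or feedback during screening, and the corollary does not cover a band placed using miscalibrated probabilities alone. Finally, the counterexamples in part 3 of Theorem 5 are small perturbations. Proposition 3 bounds the largest violation for a given test, but we have not determined its exact size.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $F$, $m$, $U(F)$ | Risk distribution, prevalence, and $\mathbb E[\mu(1-\mu)]$ |
| $\alpha$, $\beta$ | Screening and allocation budgets |
| $p_F$, $P_F$ | Risk at each Bayes rank, and its integral |
| $R$, $p_R$, $I_R$ | A ranking, its profile, and its inversion density |
| $\Delta$, $\bar\Delta$ | Value of screening, and its average over $\beta$ |
| $W_F$ | Population share above a uniform risk threshold |
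| $K$, $J$, $M$ | A test, its Youden index, and its posterior from prior $1/2$ |

## Appendix B: Proofs

### B.1 Preliminaries

We work with a general test. Exact screening is the case $Z=Y$. Put $D=\mathbf 1\{f_1(Z)>f_0(Z)\}$ and $s_y=\mathbb P(D=1\mid Y=y)$, so that $J=s_1-s_0$.

The *$D$-band policy* allocates when $R-\alpha D\le u$. Since $R-\alpha D$ is atomless, $u$ can be chosen to give this event probability $\beta$. Any such $u$ lies in $[\beta-\alpha,\beta]$, and only ranks in $(u,u+\alpha]$ need to be tested.

For prices $\lambda,\eta\ge0$, define

$$\psi_\lambda(p)=\int\big(p(1-\lambda)f_1-(1-p)\lambda f_0\big)_+,\qquad\phi_{\lambda,\eta}(p)=\max\{(p-\lambda)_+,\ \psi_\lambda(p)-\eta\}.$$

Both functions are jointly continuous and convex in $p$.

**Lemma 1 (Duality).** *We have*

$$V_F^K(\alpha,\beta)\le\min_{(\lambda,\eta)\in[0,1]^2}\Big\{\lambda\beta+\eta\alpha+\int\phi_{\lambda,\eta}\,dF\Big\},\tag{2}$$

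*with equality if $\alpha>0$. Moreover $V_F(0,\beta)=P_F(\beta)$, and for $q=p_F(\beta)$,*

$$0\le\Delta_F^K(\alpha,\beta)\le\alpha Jq(1-q).\tag{3}$$

*Proof.* For a unit of risk $p$, the largest expectation of $T(Y-\lambda)-\eta S$ is $(p-\lambda)_+$ without testing and $\psi_\lambda(p)-\eta$ with testing. This proves (2).

Randomization makes the set of attainable triples $(\mathbb ES,\mathbb ET,\mathbb E[TY])$ convex. If $\alpha>0$, the empty policy is strictly feasible, so Lagrange duality gives equality over $\lambda,\eta\ge0$. Lowering a price that exceeds $1$ to $1$ does not change $\phi$, so the unit square suffices.

Let $x=p(1-\lambda)$ and $y=(1-p)\lambda$. Then $x-y=p-\lambda$, and

$$\psi_\lambda(p)-(p-\lambda)_+=\min\{x,y\}-\int\min\{xf_1,yf_0\}\le J\min\{x,y\}\le J\lambda(1-\lambda).$$

Take $\lambda=q$ and $\eta=Jq(1-q)$, so that $\phi(p)=(p-q)_+$. Since $q\beta+\int(p-q)_+\,dF=P_F(\beta)$, we get $V_F^K\le P_F(\beta)+\alpha Jq(1-q)$. Allocating to the Bayes ranks below $\beta$ attains $P_F(\beta)$ without screening. ∎

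**Lemma 2 (Reflection).** *Let $\check F$ be the law of $1-\mu$, and let $\check K$ exchange $f_0$ and $f_1$. Then $\Delta^{\check K}_{\check F}(\alpha,1-\beta)=\Delta^K_F(\alpha,\beta)$.*

*Proof.* Extra allocations never lower the value, so we may require $\mathbb ET=\beta$. Then $\mathbb E[(1-T)(1-Y)]=\mathbb E[TY]+1-\beta-m$. The added constant cancels in $\Delta$. ∎

**Lemma 3 (Area Formula).** *For any ranking, the value of the $D$-band policy integrated over $\beta$ is*

$$\frac{m^2}2+\mathbb P\big(Y=1,\ Y'=0,\ R-\alpha D<R'-\alpha D'\big).\tag{4}$$

*Proof.* Let $Q=R-\alpha D$ have continuous distribution function $B$. The policy allocates when $B(Q)\le\beta$, up to a null set. Its integrated value is therefore $\mathbb E[Y(1-B(Q))]=\mathbb P(Y=1,\,Q<Q')$. By symmetry, the part with $Y'=1$ has probability $m^2/2$. ∎

**Lemma 4 (Optimality without False Positives).** *Let $K$ be one-sided with $1$ among the values of $M$. Then the $D$-band policy of the Bayes ranking is optimal.*

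*Proof.* Here $s_0=0$, $s_1=J$, and $f_1=(1-J)f_0$ on $\{D=0\}$. Hence for $\lambda\le1$ we have $\psi_\lambda(p)=\max\{J(1-\lambda)p,\ p-\lambda\}$, and

$$\phi_{\lambda,\eta}(p)=\max\{0,\ J(1-\lambda)p-\eta,\ p-\lambda\}.$$

The three terms are the payoffs from excluding a unit, from testing it and allocating if $D=1$, and from allocating directly.

If $\mathbb P(R\le u,\,Y=0)=0$, the policy has value $\beta$ and is optimal. Otherwise $0<u<1$ and $q_\beta:=p_F(u)<1$. Put $q_\alpha=p_F(u+\alpha)$ and $\sigma=J(q_\beta-q_\alpha)$, and choose

$$\lambda=\frac{q_\beta-\sigma}{1-\sigma}\in[0,1),\qquad\eta=J(1-\lambda)q_\alpha .$$

The three terms have nondecreasing slopes. The first two meet at $q_\alpha$, and the last two meet at $q_\beta$ because $q_\beta-\lambda=\sigma(1-\lambda)$. So the policy attains $\phi_{\lambda,\eta}(\mu)$ for almost every unit.

It allocates exactly $\beta$. It tests exactly $\alpha$ unless $u+\alpha>1$, in which case $\eta=0$. Its value therefore equals the dual objective in (2) at $(\lambda,\eta)$. ∎

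**Proof of Proposition 1.** Compare the band policy with the rule $R\le\beta$. It drops a mass $\int_u^\beta(1-p_R)$ of non-vulnerable units and adds a mass $\int_\beta^{u+\alpha}p_R$ of vulnerable ones. It spends $\beta$ exactly when these masses agree, and their common value is then the gain. The first is nonincreasing in $u$ and the second is nondecreasing, which gives (1). Optimality is Lemma 4 with $Z=Y$. ∎

### B.2 Fixed budgets

Call $(q,c)$ *admissible* if $q\in[0,1]$ and

$$\max\{\beta q,\ m-(1-\beta)q\}\le c\le\min\{\beta,m\}.$$

For such a pair, $P(u)=\min\{u,\ c+q(u-\beta),\ m\}$ is concave, with $P(0)=0$, $P(\beta)=c$ and $P(1)=m$. It is the integrated profile of a distribution $G_{q,c}$ on $\{0,q,1\}$.

For this distribution, the integrals in (1) are $\min\{(1-q)(\beta-u),\ \beta-c\}$ and $\min\{q(u+\alpha-\beta),\ m-c\}$. Their minimum is maximized at $u=\beta-\alpha q$, so

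$$\Delta_{G_{q,c}}(\alpha,\beta)=\min\big\{\alpha q(1-q),\ \min\{\beta,m\}-c\big\}.\tag{5}$$

For any $F$ with mean $m$, the pair $(p_F(\beta),P_F(\beta))$ is admissible because $p_F$ is nonincreasing. For this pair, concavity of $P_F$ gives $P\ge P_F$, that is, $G_{q,c}\succeq F$.

**Proof of Theorem 1.** Since $F$ is atomless, $p_F$ is strictly decreasing on $(0,1)$ and takes values in $(0,1)$ there. Let $q=p_F(\beta)$, $c=P_F(\beta)$ and $g=\Delta_F(\alpha,\beta)$. By (1), $g>0$, and the balancing point $u$ lies in $(\beta-\alpha,\beta)$.

If $\alpha\le\beta\le1-\alpha$, then $0<u<u+\alpha<1$. A positive mass of non-vulnerable units is served and a positive mass of vulnerable units is missed. This proves the stated sufficient condition.

Strict monotonicity gives $g<(1-q)(\beta-u)$ and $g<q(u+\alpha-\beta)$. Weighting these by $q$ and $1-q$ yields $g<\alpha q(1-q)$. The hypothesis gives $g<\min\{\beta,m\}-c$. By (5), $V_{G_{q,c}}(\alpha,\beta)>V_F(\alpha,\beta)$.

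Now let $G=(1-\varepsilon)F+\varepsilon G_{q,c}\succeq F$ with $0<\varepsilon\le1$. Running each component's optimal policy on that component shows that $V_G(\alpha,\beta)>V_F(\alpha,\beta)$. Both components satisfy $\int(p-q)_+=c-q\beta$. Hence

$$V_G(0,\beta)\le q\beta+\int(p-q)_+\,dG=c=V_F(0,\beta),$$

and the claim follows. ∎

**Proof of Theorem 2.** Let $q=p_F(\beta)$. We have $\Delta_F\le\alpha q(1-q)$ by (3), and $\Delta_F\le\min\{\beta,m\}-P_F(\beta)$. Admissibility of $(q,P_F(\beta))$ gives the upper bound.

Conversely, take a maximizing $q$ and put $c=\max\{\beta q,\ m-(1-\beta)q\}$. The maximum is nonnegative, as the choice $q=m$ shows. So $(q,c)$ is admissible, and (5) gives equality. The line $c+q(u-\beta)$ passes through $(0,0)$ or $(1,m)$, so the support of $G_{q,c}$ lies in $\{0,q\}$ or $\{q,1\}$. ∎

**Proof of Proposition 2.** By Lemma 2, assume $\beta\le1/2$. Write $p=p_F$, $r=p_G$ and $\theta=\operatorname{logit}r-\operatorname{logit}p$. Symmetry gives $\theta(1/2)=0$, so $k:=(e^{\theta(\beta)}-1)/2\ge0$. On $(0,1)$,

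$$r-p=(e^\theta-1)\,p(1-r)=(1-e^{-\theta})\,r(1-p).$$

At ranks below $\beta$ we have $p\ge1/2$, and the first form gives $r-p\ge k(1-r)$. On $[\beta,1/2]$, the second form gives $r-p\le kr$, because $1-p\le1/2$ and $1-e^{-\theta}\le e^{\theta(\beta)}-1$. Beyond $1/2$ we have $r-p\le0$. These bounds also hold outside $(0,1)$, where $r=p$.

Let $u_0$ balance (1) for $G$, with common value $g$. For real $u$, set $a(u)=\int_u^\beta(1-p)$ and $b(u)=\int_\beta^{u+\alpha}p$. The bounds above give

$$a(u_0)\ge(1+k)g,\qquad b(u_0)\ge(1-k)g.$$

If $b(u_0)\ge a(u_0)$, then (1) gives $\Delta_F\ge g$. Otherwise let $u_1\in(u_0,\beta]$ be the first point where $a=b$. The function $b(u)-a(u)=u-\beta+\int_u^{u+\alpha}p$ is nondecreasing and equals $1/2-\beta\ge0$ at $u=(1-\alpha)/2$. Hence $u_1\le(1-\alpha)/2$.

On $[u_0,u_1]$, the derivative of $a+b$ is $p(u+\alpha)-p(1-u)\ge0$. Therefore

$$2\Delta_F=a(u_1)+b(u_1)\ge a(u_0)+b(u_0)\ge2g.$$

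It remains to check the hypothesis for $F=\mathrm{Beta}(t,t)$ and $G=\mathrm{Beta}(s,s)$ with $s<t$. The logit of a $\mathrm{Beta}(t,t)$ variable has the law of $\log\Gamma_t-\log\Gamma_t'$, where $\Gamma_t$ is a gamma variable of shape $t$. Its density $h_t(x)\propto\cosh(x/2)^{-2t}$ is log-concave. Let $H_t$ be its distribution function.

Since $\Gamma_s$ has the law of $\Gamma_t$ times an independent $\mathrm{Beta}(s,t-s)$ variable, $H_s$ arises from $H_t$ by adding independent noise $N$. We use the standard argument that such noise increases dispersion [15, Section 3.B]. Log-concavity makes $j=h_t\circ H_t^{-1}$ concave, so

$$h_s(x)=\mathbb E\,j\big(H_t(x-N)\big)\le j\big(H_s(x)\big).$$

Thus $H_s^{-1}-H_t^{-1}$ has nonnegative derivative. Evaluating it at $1-u$ shows that $\theta$ is nonincreasing. ∎

### B.3 Averaged budgets

**Proof of Theorem 3.** With $D=Y$, formula (4) reads

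$$\int_0^1V_R(\alpha,\beta)\,d\beta=\frac{m^2}2+\mathbb P\big(Y=1,\ Y'=0,\ R-R'<\alpha\big).\tag{6}$$

Subtract the case $\alpha=0$, and integrate over $R'=u$ and $R=u+\ell$. ∎

The next lemma is a form of the rearrangement inequality in [12].

**Lemma 5 (Rearrangement).** *Let $p:(0,1)\to[0,1]$ be measurable, extended as a profile. Let $H$ be the law of its value at a uniform point. For $\ell\geq 0$,*

$$\int_{\mathbb R}(1-p(u))\,p(u+\ell)\,du\ \ge\ \mathbb E(W_H-W_H'-\ell)_+,$$

*with equality if $p$ is nonincreasing.*

*Proof.* For $t\in(0,1)$, let $E_t=\{u\in\mathbb R:p(u)>t\}$ and $w(t)=|E_t\cap[0,1]|$. By Fubini's theorem, the left side equals

$$\int_0^1\!\!\int_0^1\big|(E_t-\ell)\setminus E_s\big|\,ds\,dt.$$

Both $E_t-\ell$ and $E_s$ contain $(-\infty,-\ell]$. Outside this half-line, their measures are $w(t)$ and $w(s)+\ell$. So the integrand is at least $(w(t)-w(s)-\ell)_+$. If $p$ is nonincreasing, the sets are nested half-lines and equality holds. Finally, $W_H$ is $w$ evaluated at a uniform point. ∎

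**Proof of Theorem 4.** Part 1 is the equality case of Lemma 5.

For part 2, Fubini's theorem gives, for $c\in[0,1]$,

$$\mathbb E\min\{W_F,c\}=\int_0^1\big|\{u\in(0,c):p_F(u)>t\}\big|\,dt=P_F(c).$$

In particular $\mathbb EW_F=\mathbb EW_G=m$. Since $P_G\ge P_F$, for every real $c$ we have

$$\mathbb E(W_G-c)_+\le\mathbb E(W_F-c)_+,\qquad\mathbb E(c-W_G)_+\le\mathbb E(c-W_F)_+ .$$

Take all four variables below to be independent. Conditioning on one at a time gives

$$\mathbb E(W_G-W_G'-\ell)_+\le\mathbb E(W_F-W_G'-\ell)_+\le\mathbb E(W_F-W_F'-\ell)_+ .$$

For part 3, let $H$ be the law of $p_R(R)=\mathbb E[\mu\mid R]$. Jensen's inequality gives $F\succeq H$. Lemma 5 and part 2 then give $I_R\ge I_H\ge I_F$.

Finally, $I_F-I_G$ is continuous and nonnegative. At $0$ it equals $U(F)-U(G)$, which is positive when $G\ne F$. Theorem 3 gives the last assertion. ∎

**Proof of Corollary 1.** The variable $A=W_F-W_F'$ is symmetric and at most $1$, and $\mathbb EA_+=I_F(0)=U(F)$. Hence

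$$U(F)-\frac\ell2\ \le\ U(F)-\int_0^\ell\mathbb P(A>t)\,dt\ =\ I_F(\ell)\ \le\ (1-\ell)U(F),$$

where the last step uses $(A-\ell)_+\le(1-\ell)A_+$. Integrating gives both bounds.

For $\delta_m$ we have $A\in\{-1,0,1\}$, so the upper bound is an equality. Under full support $W_F$ is atomless, so $\mathbb P(A>t)\to1/2$ as $t\downarrow0$. The value at $\alpha=1$ follows from Theorem 3. ∎

**Proof of Corollary 2.** By (6), the averaged regret is $m(1-m)(\mathrm{AUC}^*-\mathrm{AUC}(R))$ at $\alpha=0$ and zero at $\alpha=1$. Theorem 3 then gives the integral formula. Its integrand is nonnegative by Theorem 4. ∎

### B.4 Imperfect tests and other weights

**Proof of Proposition 3.** Integrating (3) gives the upper bound.

For the lower bound, use the $D$-band policy of the Bayes ranking. Consider a pair with $Y=1$, $Y'=0$ and $|R-R'|<\alpha$. If it is inverted, the test corrects its order with probability $s_1(1-s_0)$. If it is correctly ordered, the test inverts it with probability $(1-s_1)s_0$. More distant pairs keep their order.

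Let $C=\mathbb P(Y=1,\,Y'=0,\,0<R'-R<\alpha)$. By (4), the averaged gain of the policy is

$$s_1(1-s_0)\bar\Delta_F(\alpha)-(1-s_1)s_0C=J\bar\Delta_F(\alpha)-(1-s_1)s_0\big(C-\bar\Delta_F(\alpha)\big).\tag{7}$$

Moreover,

$$C-\bar\Delta_F(\alpha)=\int_0^\alpha\!\!\int_0^{1-\ell}\big(p_F(u)-p_F(u+\ell)\big)\,du\,d\ell\le\int_0^\alpha P_F(\ell)\,d\ell\le\frac{\alpha^2}2 .$$

Also $(1-s_1)s_0\le(1-J)^2/4\le(1-J)/2$. By Corollary 1, (7) is at least $\alpha JU(F)-J\alpha^2/4-(1-J)\alpha^2/4$. ∎

The counterexamples for part 3 of Theorem 5 come from the following perturbation.

**Lemma 6 (Splitting inside a Gap).** *Fix $\alpha\in(0,1)$, and let $F_0$ have no mass in $(a,b)$, where $0\le a<b\le1$. Suppose that for each $\beta$ in some nonempty open interval, every minimizer of (2) for $F_0$ makes $\phi_{\lambda,\eta}$ non-affine on $[a,b]$. Then the substitution law with uniform weights fails at $\alpha$.*

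*Proof.* Let

$$F_\varepsilon=(1-\varepsilon)F_0+\varepsilon\delta_{(a+b)/2},\qquad G_\varepsilon=(1-\varepsilon)F_0+\frac\varepsilon2(\delta_a+\delta_b)\succeq F_\varepsilon .$$

Their profiles differ only on an interval of length $\varepsilon$, on which they have equal integrals. So without screening, their averaged values differ by at most $\varepsilon^2$.

Define

$$\gamma(\lambda,\eta)=\tfrac12\phi_{\lambda,\eta}(a)+\tfrac12\phi_{\lambda,\eta}(b)-\phi_{\lambda,\eta}\big(\tfrac{a+b}2\big).$$

This function is continuous and nonnegative. It vanishes exactly when $\phi_{\lambda,\eta}$ is affine on $[a,b]$.

Fix $\beta$, and let $(\lambda_\varepsilon,\eta_\varepsilon)$ minimize (2) for $G_\varepsilon$. Using the same prices for $F_\varepsilon$ gives

$$V^K_{G_\varepsilon}(\alpha,\beta)-V^K_{F_\varepsilon}(\alpha,\beta)\ge\varepsilon\,\gamma(\lambda_\varepsilon,\eta_\varepsilon)\ge0 .$$

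Let $\varepsilon=1/n\to0$. The dual objectives converge uniformly on $[0,1]^2$, so every limit point of the prices is a minimizer for $F_0$. By compactness, $\liminf\gamma(\lambda_\varepsilon,\eta_\varepsilon)>0$ for every $\beta$ in the given interval. Fatou's lemma yields

$$\liminf\ \frac1\varepsilon\int_0^1\big[V^K_{G_\varepsilon}(\alpha,\beta)-V^K_{F_\varepsilon}(\alpha,\beta)\big]\,d\beta>0 .$$

Thus $\bar\Delta^K_{G_\varepsilon}(\alpha)>\bar\Delta^K_{F_\varepsilon}(\alpha)$ for large $n$. ∎

**Proof of Theorem 5.** Parts 1 to 3, together with Theorem 4, imply the equivalence.

*Part 1.* If $1$ is a value of $M$, then $s_0=0$, and Lemma 4 and (7) give the claim. Otherwise $0$ is a value of $M$. Apply Lemma 2, both to $K$ and to exact screening, to reduce to the first case.

*Part 2.* Let $p_F$ be continuous on $(0,1)$, fix $\beta$, and put $q=p_F(\beta)$. The $D$-band policy and the rule $R\le\beta$ both allocate mass $\beta$. For small $\alpha$, the difference of their values is therefore

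$$\int_u^\beta\mathbb E[(D-1)(Y-q)\mid R=v]\,dv+\int_\beta^{u+\alpha}\mathbb E[D(Y-q)\mid R=v]\,dv .$$

Both integrands tend to $Jq(1-q)$ as $v\to\beta$. With (3), this shows that $\Delta^K_F(\alpha,\beta)/\alpha\to Jq(1-q)$. By bounded convergence,

$$\lim_{\alpha\to0}\frac1\alpha\int\Delta_F^K(\alpha,\beta)\,\kappa(d\beta)=J\int p_F(1-p_F)\,d\kappa .\tag{8}$$

Suppose $\kappa$ is not uniform. Moments determine a measure on $[0,1]$, so for some $k\ge1$ the function $h(u)=\frac1{k+1}-u^k$ has $\int h\,d\kappa\ne0$. Choose $m\in\{1/4,3/4\}$ with $(1-2m)\int h\,d\kappa>0$.

For small $\varepsilon>0$, the decreasing profile $p_G=m+\varepsilon h$ has mean $m$, so $G\succeq\delta_m$. It satisfies

$$\int p_G(1-p_G)\,d\kappa=m(1-m)+\varepsilon(1-2m)\int h\,d\kappa-\varepsilon^2\int h^2\,d\kappa>m(1-m).$$

By (8), the pair $G\succeq\delta_m$ violates the law for all small $\alpha$.

*Part 3.* Give $Z$ the density $(f_0+f_1)/2$, so that $\mathbb EM=1/2$. There are three cases.

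**Case A: $\mathbb P(1/2<M<1)>0$.** Take $F_0=\delta_{1/2}$ and $[a,b]=[1/2,1]$. We have

$$\psi_\lambda(p)=2\,\mathbb E\big(p(1-\lambda)M-(1-p)\lambda(1-M)\big)_+,\qquad\psi_\lambda(\tfrac12)=\mathbb E(M-\lambda)_+ .\tag{9}$$

Because $0<\alpha<1$, the unique minimizing $\eta$ in (2) for a given $\lambda$ is $\psi_\lambda(\frac12)-(\frac12-\lambda)_+$. What remains is the convex function

$$\lambda\mapsto\lambda\beta+(1-\alpha)(\tfrac12-\lambda)_++\alpha\,\mathbb E(M-\lambda)_+ .$$

Let $\alpha\,\mathbb P(M=1)<\beta<\alpha\,\mathbb P(M>1/2)$. The right derivative at $1/2$ is then negative, and the left derivative at $1$ is positive. So every minimizer has $1/2<\lambda<1$, and $\phi=\phi_{\lambda,\eta}$ satisfies $\phi(1/2)=0$ and $\phi(1)=1-\lambda$.

Suppose $\phi$ were affine on $[1/2,1]$. Then $\phi(p)=(1-\lambda)(2p-1)$, which exceeds $(p-\lambda)_+$ on $(1/2,1)$. By continuity, $\phi=\psi_\lambda-\eta$ on $[1/2,1]$. At $p=1$ this gives $\eta=0$. At $p=1/2$ it then gives $M\le\lambda$ almost surely.

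An average of convex functions is affine only if almost all of them are. If $0<M<\lambda$, the expression inside the first positive part in (9) is negative at $p=1/2$ and positive at $p=1$, so its positive part is not affine. Hence $M\in\{0,\lambda\}$ almost surely. This makes $K$ one-sided, a contradiction. So Lemma 6 applies.

**Case B: $\mathbb P(0<M<1/2)>0$.** Reflection preserves $\succeq$ and one-sidedness. Lemma 2 therefore reduces this to Case A.

**Case C: $M\in\{0,1/2,1\}$ almost surely.** Since $\mathbb EM=1/2$, the test reveals $Y$ with probability $J$ under either status and is otherwise uninformative. Here $0<J<1$, and

$$\psi_\lambda(p)=(p-\lambda)_++J\min\{p(1-\lambda),\ (1-p)\lambda\}.$$

Take $F_0=\frac12(\delta_{1/4}+\delta_{3/4})$ and $[a,b]=[1/4,3/4]$. At $(\lambda,\eta)=(1/2,J/8)$, the dual objective is $\beta/2+\alpha J/8+1/8$.

Let $\max\{0,\alpha-\frac12\}<x<\min\{\alpha,\frac12\}$. Test a mass $x$ of low-risk units and a mass $\alpha-x$ of high-risk units. Serve the low-risk units revealed to be vulnerable, and all high-risk units except those revealed not to be. This policy spends $\beta=\frac12+\frac J4(2x-\alpha)$. Its value is $\frac38+\frac{Jx}4$, which equals the dual objective.

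Thus $V^K_{F_0}(\alpha,\cdot)$ has slope $1/2$ on a nonempty open interval. Any minimizing $\lambda$ is a supergradient of this function, so $\lambda=1/2$ there. The dual objective is then a constant plus $\eta\alpha+(J/8-\eta)_+$, which forces $\eta=J/8$. At these prices,

$$\phi(1/4)=0,\qquad\phi(1/2)=J/8,\qquad\phi(3/4)=1/4.$$

Since $J<1$, $\phi$ is not affine on $[1/4,3/4]$, and Lemma 6 applies. ∎

## Appendix C: Finite Populations with Sequential Screening

Let $(X_i,Y_i)$, $1\le i\le n$, be independent, not necessarily identically distributed. Sort their risks as $\mu_{(1)}\ge\dots\ge\mu_{(n)}$. A policy sees all covariates, screens at most $b\le n$ units sequentially, and then selects exactly $k$ units. Let $\Delta_n(b,k)$ be the increase, over $b=0$, in the optimal expected number of vulnerable units selected.

We use Theorems 1 and 2 of Zhang et al. [3], which state the following about their Pivot policy for $0<k<n$.

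- For independent labels listed by decreasing probability, Pivot maximizes the expected number of ones selected.
- On any list, match the $r$-th zero counted backward from position $k$ with the $r$-th one counted forward from position $k+1$. Pivot's gain over the first $k$ positions is the number of matched pairs whose positions differ by at most $b$.

**Proposition 4 (Finite Substitution Law).** *We have*

$$\sum_{k=1}^{n-1}\Delta_n(b,k)=\sum_{\ell=1}^{b}\ \mathbb E\sum_{i=1}^{n-\ell}\big(1-\mu_{(i)}\big)\,\mu_{(i+\ell)} .$$

*If covariates are added and the units remain independent, no term of the sum over $\ell$ increases.*

*Proof.* Fix positions $i<j$ holding a zero and a one, respectively. Consider the number of zeros in $[i,k]$ minus the number of ones in $[k+1,j]$. It is negative at $k=i-1$, positive at $k=j$, and rises by exactly one at each step in $k$. So it vanishes at exactly one $k\in[i,j-1]$, and the pair is matched for exactly that $k$.

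The gains summed over $k$ therefore count the inversions at distance at most $b$. Taking expectations gives the identity.

The $\ell$-th term is the expected number of inversions at distance $\ell$. Condition on the enlarged covariates. The labels remain independent, and both the old and the new orderings are now fixed. For an ordering with conditional risks $p_1,\dots,p_n$, the expected count is $\sum_i(1-p_i)p_{i+\ell}$. This is $n$ times the integral in Lemma 5 for the corresponding step profile at distance $\ell/n$. By that lemma, the sorted ordering minimizes it. Taking expectations completes the proof. ∎
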